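\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Power-law priors and positive polynomials:\\ the limits of exponent criteria for posterior propriety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one sample from the Stacy (generalized gamma) family, a few linear inequalities in the power-law exponents of a product prior decide whether the posterior is proper. We ask how far this result of Ramos, Rodrigues, Ramos, Dey and Louzada extends to several non-constant samples that share parameters, when each scale has the prior $1/\mu$. If the powers are known, or if the shapes are known, we obtain a linear criterion for every pattern of sharing, and it can be checked in polynomial time. If all parameters are unknown, the criterion is no longer linear. For a family of two-way designs, under side conditions satisfied by the shape-first reference prior, we prove a necessary and sufficient condition in which the tail exponents of the shape priors give the coefficients of a polynomial whose sign governs propriety. Four samples already produce a curved boundary. With twenty-five samples the region of propriety has no description by linear matrix inequalities, even with auxiliary variables. Finally, fix a sample size $n\geq3$ and a pure power-law prior with exponent 1 for the scales and powers and a rational exponent in $[0.5,1)$ for the shapes. Deciding from the design whether the posterior is proper is then hard for the universal theory of the reals, and in particular coNP-hard.
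\end{abstract}

\noindent\textbf{Keywords:} Computational complexity; generalized gamma distribution; objective prior; posterior propriety; power-law.

\section{Introduction}

Priors derived from formal rules \cite{kass} often have infinite mass, and an analysis that uses one has to begin by showing that the posterior can be normalized. Northrop and Attalides \cite{northrop} pointed out the lack of simple general conditions for this. In particular models, however, the answer is often a short list of linear inequalities in the exponents of the prior. The conditions of Hobert and Casella \cite{hobert} for variance components are a well-known example.

Ramos et al.\ \cite{source}, continuing the study in \cite{ramos2017}, obtained such a list for the Stacy family \cite{stacy}, whose density is
\begin{equation}\label{stacy}
f(x\mid\phi,\mu,\alpha)=\alpha\mu^{\alpha\phi}x^{\alpha\phi-1}\exp\{-(\mu x)^\alpha\}/\Gamma(\phi),\qquad x>0.
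\end{equation}
We call $\phi$ the shape, $\mu$ the scale and $\alpha$ the power. Consider a product prior in which $\pi(\mu)$ is a power of $\mu$, $\pi(\alpha)$ has orders $\alpha^{q_0}$ and $\alpha^{q_\infty}$ at $0$ and $\infty$, and $\pi(\phi)$ has orders $\phi^{r_0}$ and $\phi^{r_\infty}$. By \cite[Theorem 2.15]{source}, a non-constant sample of size $n$ gives a proper posterior exactly when $\pi(\mu)\propto1/\mu$ and
\begin{equation}\label{onesample}
q_\infty<r_0,\qquad 2r_\infty+1<q_0,\qquad n>-q_0,\qquad n>-r_0 .
\end{equation}
Those authors conclude that propriety can be read from the exponents. They emphasize decay exponents between 0.5 and 1, and they suggest using such power laws in more complicated models, where formal priors are difficult to derive.

Here we test how far this approach can go. We keep the density (\ref{stacy}) and the product form of the prior, and we only allow several samples, some of which have parameters in common. The two special cases treated in \cite{source}, with $\alpha$ known or with $\phi$ known, extend to every pattern of sharing (Theorems \ref{thmalpha} and \ref{thmphi}). The general case does not. For certain two-way designs, and under side conditions on the other exponents, Theorem \ref{thmmain} replaces the inequality $2r_\infty+1<q_0$ by an exact condition on a polynomial of any prescribed degree. Every polynomial on a cube arises in this way, up to a positive factor (Corollary \ref{coruniv}). The difficulty persists for the exponents emphasized in \cite{source}. Theorem \ref{thmhard} shows, for instance, that for the fixed prior $\prod\phi_k^{-1/2}\prod\mu_i^{-1}\prod\alpha_j^{-1}$ and samples of size three, no polynomial-time algorithm decides propriety from the design unless $\mathrm{P}=\mathrm{NP}$. We know of no earlier complexity lower bound for posterior propriety.

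The source of the polynomials is the lognormal limit of the family, studied by Prentice \cite{prentice}. When $\phi$ is large, the density (\ref{stacy}) can fit a given sample only if $\log\phi\approx\alpha\log\mu$. The right side is a product, so sharing scales and powers forces multiplicative relations among the logarithms of the shapes. A power-law prior is the exponential of a linear function of these logarithms, and under the relations that function becomes a polynomial. Once this is made precise, the lower bounds follow with the help of known results in real algebraic geometry \cite{aam,bkt,gn,jpt}, which are stated where they are used.

Section 2 introduces the model and gives the conditions for propriety. Section 3 treats the objective exponents and proves the hardness theorem. Section 4 discusses the scope of the results. The longer proofs are in Appendix A.

\section{A model with shared parameters}

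A \emph{design} consists of scales $\mu_1,\dots,\mu_I$, powers $\alpha_1,\dots,\alpha_J$, shapes $\phi_1,\dots,\phi_K$, and a finite set of samples. Sample $c$ has observations $x_{c1},\dots,x_{cn_c}$ from the density $f(\cdot\mid\phi_{k(c)},\mu_{i(c)},\alpha_{j(c)})$. All observations are independent, and each parameter is used by at least one sample. Write
\[
N=\sum_c n_c,\qquad M_j=\sum_{c:\,j(c)=j}n_c,\qquad N_k=\sum_{c:\,k(c)=k}n_c .
\]
We assume throughout that \emph{every sample contains two different values}. This holds with probability one when all $n_c\geq2$. The prior density is
\begin{equation}\label{prior}
\prod_{i=1}^I\mu_i^{-1}\prod_{j=1}^Jp_j(\alpha_j)\prod_{k=1}^K\pi_k(\phi_k),
\end{equation}
where $p_j$ and $\pi_k$ are positive and continuous on $(0,\infty)$. Factors belonging to known parameters are omitted.

Put $u_i=\log\mu_i$, $y_{cl}=\log x_{cl}$, $Y=\max|y_{cl}|$, and
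\[
g_\phi(w)=\frac{\exp(\phi w-e^w)}{\Gamma(\phi)},\qquad
L_c(\phi,u,\alpha)=\prod_{l=1}^{n_c}\alpha\, g_\phi\big(\alpha(u+y_{cl})\big).
\]
Apart from the factor $\prod x_{cl}^{-1}$, the normalizing constant of the posterior is
\begin{equation}\label{dx}
d(\bx)=\int\prod_cL_c(\phi_{k(c)},u_{i(c)},\alpha_{j(c)})\prod_jp_j(\alpha_j)\prod_k\pi_k(\phi_k)\,du\,d\alpha\,d\phi ,
\end{equation}
and the posterior is proper when $d(\bx)<\infty$. All integrands below are nonnegative, so Tonelli's theorem permits any order of integration.

We write $F\lesssim G$ if $F\leq CG$ for a constant $C$, and $F\asymp G$ if also $G\lesssim F$. A limit written under either sign restricts the relation to a neighborhood of that limit. The letters $C$ and $\delta$ denote positive constants, which may depend on the design, the data and the prior, and may change from line to line. Finally, $w_+=\max(w,0)$, $w_-=\max(-w,0)$ and $h(\phi)=\min(\phi,\sqrt\phi)$.

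\subsection{Case when the powers are known}

This case covers gamma, Nakagami and Wilson--Hilferty samples. Let $E_i=\{k(c):i(c)=i\}$ index the shapes that occur together with $\mu_i$.

\begin{theorem}\label{thmalpha}
Consider any design with known powers. Suppose that $\pi_k(\phi)\underset{\phi\to0^+}{\asymp}\phi^{\rho_k-1}$ with $\rho_k\in\R$, and that each $\pi_k$ grows at most polynomially at infinity. The posterior is proper if and only if
\[
\sum_{k\in S}(N_k+\rho_k)>\#\{i:E_i\subseteq S\}\quad\text{for every nonempty }S\subseteq\{1,\dots,K\}.
\]
\end{theorem}
\begin{proof} See Appendix \ref{appknown}. \end{proof}

\subsection{Case when the shapes are known}

This case covers Weibull and generalized half-normal samples. Let $E'_i=\{j(c):i(c)=i\}$.

\begin{theorem}\label{thmphi}
Consider any design with known shapes. Suppose that $p_j(\alpha)\underset{\alpha\to0^+}{\asymp}\alpha^{q_j}$ with $q_j\in\R$, and that each $p_j$ grows at most polynomially at infinity. The posterior is proper if and only if
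\[
\sum_{j\in S}(M_j+q_j+1)>\#\{i:E'_i\subseteq S\}\quad\text{for every nonempty }S\subseteq\{1,\dots,J\}.
\]
\end{theorem}
\begin{proof} See Appendix \ref{appknown}. \end{proof}

For one sample these are the conditions $n>-r_0$ and $n>-q_0$ of \cite[Theorems 2.9 and 2.12]{source}. In both theorems the left side minus the right side is a submodular function of $S$. For rational exponents, its minimum over the sets containing a given element can be computed in polynomial time \cite{gls}. Hence both criteria can be checked in polynomial time.

\subsection{General case when all parameters are unknown}

For a vector $\beta$ of $J$ nonnegative integers, write $|\beta|=\sum\beta_j$ and $t^\beta=\prod t_j^{\beta_j}$. Let $e_1,\dots,e_J$ be the unit vectors.

\begin{definition}
For integers $J,D\geq1$, the \emph{monomial design} $\cM(J,D)$ has powers $\alpha_1,\dots,\alpha_J$, a scale $\mu_\beta$ for each $\beta$ with $|\beta|=D-1$, and a shape $\phi_\gamma$ for each $\gamma$ with $|\gamma|=D$. It has one sample for each pair $(\beta,j)$, with parameters $(\phi_{\beta+e_j},\mu_\beta,\alpha_j)$.
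\end{definition}

The design $\cM(1,D)$ is a single sample, and $\cM(J,1)$ consists of $J$ samples with a common scale. The design $\cM(J,2)$ is a $J\times J$ table in which the scale depends on the row, the power on the column, and the shape on the unordered pair. Table \ref{tab} shows the case $J=2$.

\begin{table}[h]
\centering
\caption{Parameters of the four samples of $\cM(2,2)$.}\label{tab}
\smallskip
\begin{tabular}{c|cc}
\hline
 & column 1 & column 2\\ \hline
row 1 & $(\phi_{11},\mu_1,\alpha_1)$ & $(\phi_{12},\mu_1,\alpha_2)$\\
row 2 & $(\phi_{12},\mu_2,\alpha_1)$ & $(\phi_{22},\mu_2,\alpha_2)$\\ \hline
\end{tabular}
\end{table}

Let $\cT=\{t\in[0,1]^J:\max_jt_j=1\}$. This set is a union of $J$ faces of the cube, and $dt$ denotes Lebesgue measure on these faces, or a unit mass if $J=1$.

\begin{theorem}\label{thmmain}
Consider $\cM(J,D)$ with any sample sizes $n_c\geq2$. Suppose that
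\begin{equation}\label{side}
p_j(\alpha)\underset{\alpha\to0^+}{\asymp}\alpha^{q_j},\quad
p_j(\alpha)\underset{\alpha\to\infty}{\lesssim}\alpha^{-1},\quad
\pi_\gamma(\phi)\underset{\phi\to0^+}{\lesssim}\phi^{\rho-1},\quad
\pi_\gamma(\phi)\underset{\phi\to\infty}{\asymp}\phi^{r_\gamma},
\end{equation}
where $q_j\geq-1$, $\rho>0$ and $r_\gamma\in\R$. Put
\[
\Lambda=N-I-1+\sum_j(q_j+1),\qquad b_\gamma=2r_\gamma+N_\gamma+1,
\]
\[
P(t)=\Lambda+\sum_{|\beta|=D-1}t^\beta-\sum_{|\gamma|=D}b_\gamma t^\gamma .
\]
With the convention $1/0=\infty$, the posterior is proper if and only if
\begin{equation}\label{criterion}
\int_{\cT}\frac{\prod_jt_j^{q_j+M_j}}{P(t)_+}\,dt<\infty .
\end{equation}
In particular, it is proper if $\min_{\cT}P>0$ and improper if $\min_{\cT}P<0$.
\end{theorem}
\begin{proof} See Appendix \ref{appmain}. \end{proof}

As in (\ref{onesample}), the criterion does not depend on the observed values. For $J=1$ we have $P(1)=q_1-2r_\gamma-1$, which gives the second inequality of (\ref{onesample}). The other three are implied by the side conditions in (\ref{side}). These side conditions hold for the factors of the shape-first reference prior, which is recalled in Section 3.

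\begin{corollary}\label{corfour}
In the design of Table \ref{tab}, let all samples have size $n\geq2$ and let $p_1(\alpha)=p_2(\alpha)=1/\alpha$. Assume (\ref{side}) with $r_{11}=-\frac32$ and $r_{22}\leq-2n-\frac12$. The posterior is proper if and only if
\[
r_{12}<\sqrt{3n(-2r_{22}-n-1)}-n .
\]
\end{corollary}
\begin{proof}
Put $B=-2r_{22}-n-1\geq3n$ and $\xi=r_{12}+n$. Here $\Lambda=4n-3$, and
\[
P(1,t)=3n-2\xi t+Bt^2,\qquad P(t,1)=4n-2+B-2\xi t-(n-2)t^2 .
\]
If $\xi<\sqrt{3nB}$, the first polynomial is positive on $[0,1]$. The second is then concave and positive at both endpoints, so $\min_\cT P>0$. If $\xi\geq\sqrt{3nB}$, then $P(1,t^*)\leq0$ at $t^*=\sqrt{3n/B}\in(0,1]$. Thus $P(1,t)_+\leq C|t-t^*|$, and (\ref{criterion}) fails.
\end{proof}

For $n=2$ and $r_{22}=-5$, the critical value of $r_{12}$ is $\sqrt{42}-2$. Since the boundary is an arc of a parabola, no finite list of linear inequalities describes the region of propriety. Larger designs can encode any polynomial. Let $\|Q\|$ denote the sum of the absolute values of the coefficients of a polynomial $Q$.

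\begin{corollary}\label{coruniv}
In the setting of Theorem \ref{thmmain}, let $J\geq2$, and let $Q(t_2,\dots,t_J)$ be a real polynomial of degree at most $D$ with $\|Q\|\leq\Lambda$. Put $\widetilde Q(t)=t_1^DQ(t_2/t_1,\dots,t_J/t_1)$, and choose the exponents $r_\gamma$ so that
\begin{equation}\label{choice}
\sum_\gamma b_\gamma t^\gamma=\Lambda t_1^D+t_1\sum_\beta t^\beta-\widetilde Q(t).
\end{equation}
Then $\min_\cT P=\min_{[0,1]^{J-1}}Q$. The posterior is therefore proper if $Q$ is positive on $[0,1]^{J-1}$, and improper if $Q$ takes a negative value there.
\end{corollary}
\begin{proof}
The right side of (\ref{choice}) is homogeneous of degree $D$, so it determines the $r_\gamma$. We get
\[
P(t)=\widetilde Q(t)+\Lambda(1-t_1^D)+(1-t_1)\sum_\beta t^\beta .
\]
On $[0,1]^J$, replacing $t_1$ by $1$ changes a monomial of degree $D$ by at most $1-t_1^D$. Hence $\widetilde Q(t)\geq Q(t_2,\dots,t_J)-\|Q\|(1-t_1^D)$. It follows that $P(t)\geq Q(t_2,\dots,t_J)$, with equality when $t_1=1$.
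\end{proof}

The bound on $\|Q\|$ is only a normalization, because $\Lambda\geq(2J-1)I-1\geq2(J-1)>0$.

One might still hope for a criterion of the next simplest kind. A set is a \emph{spectrahedral shadow} if it has the form
\[
\Big\{r:\ A_0+\sum_kr_kA_k+\sum_lz_lB_l\ \text{is positive semidefinite for some real vector }z\Big\}
\]
for finitely many real symmetric matrices of a common size. The next result excludes such a description, whatever the size of the matrices.

\begin{corollary}\label{corsdp}
In the setting of Theorem \ref{thmmain}, let $D=2$ and $J\geq5$, and fix the sample sizes and the $q_j$. The set of vectors $(r_\gamma)$ that give a proper posterior is not a spectrahedral shadow.
\end{corollary}
\begin{proof}
We use two published facts. The dual cone $X^*$ of a spectrahedral shadow $X$ is a spectrahedral shadow \cite{gn}. The cone of copositive quadratic forms in $J\geq5$ variables, that is, of forms that are nonnegative on the nonnegative orthant, is not a spectrahedral shadow \cite{bkt}.

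Identify $(r_\gamma)$ affinely with the form $b(t)=\sum b_\gamma t^\gamma$. Let $X$ be the set of pairs $(1,b)$ for which the posterior is proper, and put $\sigma(t)=\Lambda+\sum_jt_j>0$. By Theorem \ref{thmmain}, $X$ contains $(1,b)$ if $b<\sigma$ on $\cT$, and only if $b\leq\sigma$ on $\cT$. The closed convex cone generated by $X$ is therefore
\[
X^{**}=\{(\lambda,b):\lambda\geq0,\ b\leq\lambda\sigma\text{ on }\cT\}.
\]
If $X$ were a spectrahedral shadow, the same would hold for $X^{**}$ and for its section $\lambda=0$. That section is the negative of the copositive cone, which is a contradiction.
\end{proof}

\section{Priors with objective power-law exponents}

The examples above use specially chosen exponents. We now fix the prior and let only the design vary. The one-sample reference priors in \cite{source} have the form $\pi(\phi)/(\mu\alpha)$, so we consider
\begin{equation}\label{objective}
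\prod_i\mu_i^{-1}\prod_j\alpha_j^{-1}\prod_k\pi(\phi_k),
\end{equation}
with one function $\pi$ for all shapes. Jeffreys' first rule gives $\pi(\phi)=1/\phi$. The Jeffreys prior of the gamma model gives $\pi(\phi)=\sqrt{\phi\psi'(\phi)-1}\asymp\phi^{-1/2}$, where $\psi'$ is the trigamma function. The reference prior that puts the shape first gives
\[
\pi_R(\phi)=\sqrt{\frac{\phi^2\psi'(\phi)^2-\psi'(\phi)-1}{\phi^2\psi'(\phi)+\phi-1}}\asymp\phi^{-1/2}(1+\phi)^{-1}.
\]
These orders are computed in \cite[Corollaries 3.2 and 3.7]{source}. For $1/\phi$ and for $\pi_R$, the answer is the same in all designs.

\begin{proposition}\label{propeasy}
Consider any design with the prior (\ref{objective}).
\begin{itemize}
\item[i)] If $\pi$ is integrable, the posterior is proper.
\item[ii)] If $\pi(\phi)\underset{\phi\to0^+}{\gtrsim}1/\phi$, the posterior is improper.
\end{itemize}
\end{proposition}
\begin{proof}
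i) Put $\tau_c=\alpha_{j(c)}h(\phi_{k(c)})$. Bound each $L_c$ by Proposition \ref{propL} i), and integrate each $u_i$ using the decay of just one of its samples. Since $n_c\geq2$, this gives $\int\prod_cL_c\,du\lesssim\prod_c\tau_ce^{-\delta\tau_c}$. Each factor is bounded, and its integral against $d\alpha_{j(c)}/\alpha_{j(c)}$ is $1/\delta$. Hence the integral over $(u,\alpha)$ is bounded uniformly in the shapes.

ii) For $\varepsilon=\frac12,\frac14,\dots$, consider the box where all $\phi_k\in(\varepsilon,2\varepsilon)$, all $\alpha_j\in(1/\varepsilon,2/\varepsilon)$ and all $u_i\in(-Y-1,-Y)$. These boxes are disjoint, and their prior masses are bounded below. By Proposition \ref{propL} iii), $L_c\geq\delta$ on all of them.
\end{proof}

For the remaining exponents in $[0.5,1]$, additional samples can imitate a change of prior. Given a shape $\phi$ of a design, we attach two new samples of size $n$ in one of two ways.
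\begin{itemize}
\item A \emph{scale pair} has parameters $(\phi,\mu',\alpha')$ and $(\phi,\mu',\alpha'')$.
\item A \emph{power pair} has parameters $(\phi,\mu',\alpha')$ and $(\phi',\mu'',\alpha')$.
\end{itemize}
The primed parameters are new, and are used by no other sample.

\begin{proposition}\label{proppairs}
Under the prior (\ref{objective}), integrating out the primed parameters of a pair leaves a factor that depends only on $\phi$. On the whole of $(0,\infty)$ its order is
\begin{itemize}
\item[i)] $(1+h(\phi)|\log\phi|)^{-1}$ for a scale pair, if $n\geq2$;
\item[ii)] $\phi^{1-a}$ for a power pair, if $n\geq3$ and $\pi(\phi)\asymp\phi^{-a}$ with $\frac12\leq a<1$.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix \ref{apppairs}. \end{proof}

The class $\forall\R$ consists of the problems that reduce in polynomial time to deciding that a system of integer polynomial equations has no real solution. It contains coNP. In the next theorem each sample is taken to be $(1,2,\dots,n)$, so that no data appear in the input. For the instances constructed in the proof, all non-constant samples give the same answer.

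\begin{theorem}\label{thmhard}
Fix $n\geq3$, and consider designs whose samples all have size $n$, with the prior (\ref{objective}).
\begin{itemize}
\item[i)] Fix a rational $a\in[\frac12,1)$ and a function $\pi(\phi)\asymp\phi^{-a}$. Given a design, it is $\forall\R$-hard to decide whether the posterior is proper.
\item[ii)] Let $\pi=\pi_R$, so that the posterior is always proper. Given a design and a positive integer $\kappa$, it is $\forall\R$-hard to decide whether $E[(\phi_1\cdots\phi_K)^\kappa\mid\bx]$ is finite.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition \ref{propquartic}, it is $\forall\R$-hard to distinguish $\min Q>0$ from $\min Q<0$, where $Q$ is an integer polynomial of degree at most four on $[0,1]^\nu$ with $\|Q\|\leq\nu$. Given $Q$, take the design $\cM(\nu+1,4)$ with samples of size $n$ and $q_j=-1$. It has $O(\nu^4)$ samples, and $\Lambda\geq2\nu$. Let $r_\gamma$ be the exponents given by Corollary \ref{coruniv}. The numbers $2r_\gamma$ are integers, and their absolute values are bounded by a polynomial in $\nu$.

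i) Let $\kappa$ be the least positive integer such that $\kappa/(1-a)$ is an integer and $\kappa\geq1+\max r_\gamma$. To each shape $\phi_\gamma$ attach $\kappa/(1-a)-1$ power pairs and $l_\gamma=2(\kappa-1-r_\gamma)$ scale pairs. The resulting design is built in polynomial time. By Proposition \ref{proppairs}, its posterior is proper if and only if that of $\cM(\nu+1,4)$ is proper under the shape priors
\[
\widetilde\pi_\gamma(\phi)=\phi^{\kappa-1}(1+h(\phi)|\log\phi|)^{-l_\gamma}.
\]
These satisfy the condition at zero in (\ref{side}), and for every $\varepsilon>0$,
\begin{equation}\label{sandwich}
\phi^{r_\gamma-\varepsilon}\underset{\phi\to\infty}{\lesssim}\widetilde\pi_\gamma(\phi)\underset{\phi\to\infty}{\lesssim}\phi^{r_\gamma}.
\end{equation}
The integral (\ref{dx}) is monotone in the prior. If $\min Q>0$, the upper bound in (\ref{sandwich}) and Corollary \ref{coruniv} show that it is finite. Replacing every $r_\gamma$ by $r_\gamma-\varepsilon$ adds $2\varepsilon\sum t^\gamma$ to $P$. If $\min Q<0$, the new polynomial still takes a negative value on $\cT$ for small $\varepsilon$. The lower bound in (\ref{sandwich}) and Theorem \ref{thmmain} then show that the integral is infinite.

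ii) Let $\kappa$ be the least positive integer with $\kappa\geq\frac32+\max r_\gamma$, and attach $l_\gamma=2\kappa-3-2r_\gamma$ scale pairs to $\phi_\gamma$. This creates no new shapes. The moment is finite if and only if the posterior of $\cM(\nu+1,4)$ is proper under $\widetilde\pi_\gamma(\phi)=\phi^\kappa\pi_R(\phi)(1+h(\phi)|\log\phi|)^{-l_\gamma}$. These functions satisfy (\ref{sandwich}) and the condition at zero, so the argument of i) applies.
\end{proof}

\section{Discussion}

The exponent criteria of \cite{source} extend to arbitrary sharing of parameters when the powers or the shapes are known. With all three kinds of parameter unknown, linear criteria fail at four samples and semidefinite criteria fail at twenty-five. These two statements are unconditional. If $\mathrm{P}\neq\mathrm{NP}$, there is also no polynomial-time criterion for general designs, even for a fixed prior whose only exponents are 0.5 and 1. This gives a precise form to the remark of Northrop and Attalides \cite{northrop}, within the family for which \cite{source} had found simple conditions.

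The results have a definite scope. The hardness is a worst-case statement, and the designs in Theorem \ref{thmhard} depend on $n$. We have not shown that the problem for general designs belongs to $\forall\R$. The priors are products of one-sample factors, and are not the Jeffreys or reference priors of the joint model. The construction also relies on sharing the scale $\mu$ of (\ref{stacy}), and sharing a mean or a median would define a different model.

For applications, Proposition \ref{propeasy} gives a way around the difficulty. With the factors $1/\mu$ and $1/\alpha$, an integrable shape prior such as $\pi_R$ gives a proper posterior in every design with non-constant samples. By Theorem \ref{thmhard} ii), the existence of its moments still has to be examined separately.

\appendix
\section{Proofs}

\subsection{Useful estimates}

Stirling's formula and the pole of $\Gamma$ at zero give $\phi^\phi e^{-\phi}/\Gamma(\phi)\asymp h(\phi)$. Hence, uniformly in $\phi>0$ and $\zeta\in\R$,
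\begin{equation}\label{stirling}
g_\phi(\log\phi+\zeta)\asymp h(\phi)\exp\{-\phi(e^\zeta-1-\zeta)\}.
\end{equation}

\begin{proposition}\label{propL}
Put $\tau=\alpha h(\phi)$ and $m=\alpha^{-1}\log\phi$. Fix $A>0$, on which the implied constants may depend.
\begin{itemize}
\item[i)] $L_c(\phi,u,\alpha)\lesssim\tau^{n_c}\exp\{-\delta\tau(1+|u-m|)\}$. Consequently $\int L_c\,du\lesssim\tau^{n_c-1}e^{-\delta\tau}$.
\item[ii)] $L_c(\phi,u,\alpha)\gtrsim\tau^{n_c}$ if $\tau\leq A$ and $-Y-A/\tau\leq u-m\leq-Y$.
\item[iii)] $g_\phi(w)\gtrsim\phi$ if $\phi\leq A$ and $-A/\phi\leq w\leq0$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $h=h(\phi)$ and apply (\ref{stirling}) with $\zeta_l=\alpha(u-m+y_{cl})$. Since $\phi=\max(h,h^2)$,
\[
\phi(e^\zeta-1-\zeta)\geq\tfrac14\phi\min(\zeta^2,|\zeta|)\geq\tfrac14(h|\zeta|-1).
\]
The sample is not constant, so $\sum_l|u-m+y_{cl}|\gtrsim1+|u-m|$. This proves i). For $\zeta\leq0$ we have $\phi(e^\zeta-1-\zeta)\leq\phi\min(\zeta^2,|\zeta|)\leq\max(h^2\zeta^2,h|\zeta|)$. Under the conditions of ii), $\zeta_l\leq0$ and $h|\zeta_l|\leq(2Y+1)A$, which proves ii). Item iii) follows from the definition of $g_\phi$, because $1/\Gamma(\phi)\gtrsim\phi$ on $(0,A]$.
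\end{proof}

\begin{proposition}\label{propG}
Let $\pi$ be positive and continuous, with $\pi(\phi)\lesssim\phi^{\rho-1}$ at zero for some $\rho>0$ and $\pi(\phi)\asymp\phi^r$ at infinity. For $n\geq2$ put $b=2r+n+1$ and $G(w)=\int_0^\infty g_\phi(w)^n\pi(\phi)\,d\phi$. Then, for any fixed $A>0$,
\[
G(w)\lesssim e^{bw_+/2}(1+w_-)^{-n-\rho}\quad(w\in\R),\qquad G(w)\gtrsim e^{bw/2}\quad(w\geq-A).
\]
\end{proposition}
\begin{proof}
For $w\leq0$, use $g_\phi(w)\leq e^{\phi w}/\Gamma(\phi)$ and $\pi(\phi)\Gamma(\phi)^{-n}\lesssim\phi^{n+\rho-1}e^{-n\phi}$, and integrate.

For $w\geq0$, the inequality $e^\zeta-1-\zeta\geq(e^{\zeta/2}-1)^2$ and (\ref{stirling}) give $g_\phi(w)\lesssim h(\phi)\exp\{-(e^{w/2}-\sqrt\phi)^2\}$. Also $\pi(\phi)h(\phi)^n\lesssim(1+\sqrt\phi)^{b-1}$. Substituting $\phi=z^2$,
\[
G(w)\lesssim\int_0^\infty(1+z)^b\exp\{-(z-e^{w/2})^2\}\,dz\lesssim e^{bw/2},
\]
where we used $(1+z)^b\leq(1+e^{w/2})^b(1+|z-e^{w/2}|)^{|b|}$.

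For the lower bound, restrict to $e^w\leq\phi\leq e^w+e^{w/2}$. There $\zeta=w-\log\phi$ lies in $[-e^{-w/2},0]$, so $\phi\zeta^2\leq1+e^{A/2}$. By (\ref{stirling}), the integrand has order $e^{(r+n/2)w}$ on an interval of length $e^{w/2}$.
\end{proof}

The next proposition is the classical power counting over ordered sectors \cite{hepp}. A version for posterior moments in binary regression appears in \cite{separation}.

\begin{proposition}\label{propcount}
Let $a_1,\dots,a_K\in\R$, and let $E_1,\dots,E_I$ be nonempty subsets of $\{1,\dots,K\}$. Put
\[
F(z)=\prod_kz_k^{a_k-1}\prod_i\Big(\max_{k\in E_i}z_k\Big)^{-1},\qquad \theta(S)=\sum_{k\in S}a_k-\#\{i:E_i\subseteq S\}.
\]
If $\theta(S)>0$ for all nonempty $S$, then $F(z)e^{-\delta\sum z_k}$ is integrable on $(0,\infty)^K$ for every $\delta>0$. Otherwise $F$ is not integrable on $(0,1]^K$.
\end{proposition}
\begin{proof}
On the sector $z_1\leq\dots\leq z_K\leq1$, substitute $z_k=\xi_k\xi_{k+1}\cdots\xi_K$ with $\xi\in(0,1]^K$. Then $F(z)\,dz=\prod_k\xi_k^{\theta(\{1,\dots,k\})-1}d\xi$. Running over all orderings, we see that $F$ is integrable on $(0,1]^K$ exactly when $\theta(S)>0$ for all nonempty $S$. Now assume this condition, and consider the region where $z_k\leq1$ precisely for $k\in S_0$. The factors with $E_i\not\subseteq S_0$ are at most one and can be dropped. The variables outside $S_0$ then contribute finite integrals, and the first part applies to the variables in $S_0$.
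\end{proof}

\subsection{Proof of Theorems \ref{thmalpha} and \ref{thmphi}}\label{appknown}

Suppose that the powers are known. Put $z_k=h(\phi_k)$ and $z_i^*=\max_{k\in E_i}z_k$. Apply Proposition \ref{propL} i) to every sample, and integrate $u_i$ using the decay of a sample that attains $z_i^*$. This gives
\[
\int\prod_cL_c\,du\lesssim\prod_kz_k^{N_k}e^{-\delta z_k}\prod_i(z_i^*)^{-1}.
\]
The prior density of $z_k$ is at most $Cz_k^{\rho_k-1}e^{\delta z_k/2}$. Sufficiency follows from Proposition \ref{propcount} with $a_k=N_k+\rho_k$.

For necessity, restrict to $z_k=\phi_k\leq1$ and $-Y-1/z_i^*\leq u_i\leq-Y$. There $u_{i(c)}+y_{cl}\leq0$ and $z_{k(c)}|u_{i(c)}+y_{cl}|\leq2Y+1$. Proposition \ref{propL} iii) gives $L_c\gtrsim z_{k(c)}^{n_c}$. Hence $d(\bx)\gtrsim\int_{(0,1]^K}F(z)\,dz$, and Proposition \ref{propcount} applies again.

When the shapes are known, the same two bounds hold with $z_j=\alpha_j$, the sets $E_i'$, and $a_j=M_j+q_j+1$. \qed

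\subsection{Proof of Theorem \ref{thmmain}}\label{appmain}

\emph{Integration of the shapes.} For a sample $c=(\beta,j)$ put $w_{cl}=\alpha_j(u_\beta+y_{cl})$. We call these numbers the entries of the sample. The $N_\gamma$ entries of the samples with $\beta+e_j=\gamma$ form \emph{block} $\gamma$. A block contains at most $J$ samples. Let $\bar w_\gamma$ be the mean of its entries, and put
\[
\Delta_\gamma=\sum_{w\text{ in block }\gamma}(e^w-e^{\bar w_\gamma})\geq0,\qquad\Delta=\sum_\gamma\Delta_\gamma .
\]
The product of $g_\phi(w)$ over the block equals $g_\phi(\bar w_\gamma)^{N_\gamma}e^{-\Delta_\gamma}$. Let $G_\gamma$ be the function of Proposition \ref{propG} for $\pi_\gamma$ and $N_\gamma$. Then
\begin{equation}\label{reduced}
d(\bx)=\int e^{-\Delta}\,\Psi\,du\,d\alpha,\qquad\Psi=\prod_jp_j(\alpha_j)\alpha_j^{M_j}\prod_\gamma G_\gamma(\bar w_\gamma).
\end{equation}

\emph{Coordinates.} Divide the domain into $J$ regions according to which power is largest. By relabeling, it is enough to treat the region where this is $\alpha_1$, and to match it with the face $t_1=1$ of $\cT$. In this region put
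\[
s=\alpha_1,\qquad t_j=\alpha_j/s\in(0,1],\qquad v_\beta=su_\beta ,
\]
so that $t_1=1$ and $w_{cl}=t_j(v_\beta+sy_{cl})$. Let $o=(D-1)e_1$ and $T=v_o$, and note that $t^o=1$. The Jacobian is $s^{J-1-I}$. With $\omega(t)=\prod_jt_j^{q_j+M_j}$, we obtain for $s\leq1$
\begin{equation}\label{measure}
\prod_jp_j(\alpha_j)\alpha_j^{M_j}\,du\,d\alpha\asymp s^\Lambda\omega(t)\,ds\,dt\,dv ,
\end{equation}
where $\Lambda\geq0$. We show that the region contributes a finite amount to (\ref{reduced}) if and only if
\[
H=\int_{(0,1]^{J-1}}\int_0^\infty\omega(t)e^{-TP(t)/2}\,dT\,dt=2\int_{(0,1]^{J-1}}\frac{\omega(t)}{P(t)_+}\,dt
\]
is finite.

\emph{Lower bound.} Restrict to
\[
T\geq0,\qquad s\leq e^{-T/2},\qquad|v_\beta-Tt^\beta|\leq e^{-Tt^\beta/2}\quad(\beta\neq o).
\]
If $\gamma=\beta+e_j$, then $t^\gamma\leq t^\beta\leq1$. Hence every entry of block $\gamma$, and also $\bar w_\gamma$, is within $(1+Y)e^{-Tt^\gamma/2}$ of $Tt^\gamma$. It follows that
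\[
\Delta_\gamma=e^{\bar w_\gamma}\sum_w\{e^{w-\bar w_\gamma}-1-(w-\bar w_\gamma)\}\leq C,
\]
and Proposition \ref{propG} gives $G_\gamma(\bar w_\gamma)\gtrsim e^{b_\gamma Tt^\gamma/2}$. By (\ref{measure}), the integral over $s$ contributes a constant multiple of $e^{-T(\Lambda+1)/2}$. Each $v_\beta$ with $\beta\neq o$ contributes $2e^{-Tt^\beta/2}$. The product of these factors has order $e^{-TP(t)/2}$, so the region contributes at least $\delta H$.

\emph{Upper bound: level sets of $\Delta$.} For integers $R\geq2$, let $\Omega_R$ be the part of the region where $\Delta\leq R^2$. Since $e^{-\Delta}\leq\sum_{R\geq2}e^{-(R-2)^2}\mathbf 1_{\Omega_R}$, it suffices to prove
\begin{equation}\label{goal}
\int_{\Omega_R}\Psi\,du\,d\alpha\leq R^C(1+H).
\end{equation}
From now on all constants are independent of $R$.

Let $w,w'$ be two entries of block $\gamma$. Replacing both by their average preserves $\bar w_\gamma$ and lowers $\Delta_\gamma$ by $(e^{w/2}-e^{w'/2})^2$. The lowered value is still nonnegative, so $|e^{w/2}-e^{w'/2}|\leq R$ on $\Omega_R$. Therefore, on $\Omega_R$,
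\begin{align}
|w_+-w'_+|&\leq2\log(1+R)\leq4\log R,\label{coarse}\\
|w-w'|&\leq4Re^{-w'/2}\qquad\text{if }w'\geq4\log R.\label{fine}
\end{align}
For (\ref{fine}) we used $Re^{-w'/2}\leq\frac12$, and $|\log(1+z)|\leq2|z|$ for $|z|\leq\frac12$. If an entry $w$ is negative, (\ref{coarse}) bounds the other entries of its block above by $4\log R$. Hence $w_-\leq N_\gamma\{(\bar w_\gamma)_-+4\log R\}$. Proposition \ref{propG} now gives
\begin{equation}\label{Gbound}
G_\gamma(\bar w_\gamma)\leq R^Ce^{b_\gamma(\bar w_\gamma)_+/2}\Big(1+\max_{w\text{ in block }\gamma}w_-\Big)^{-N_\gamma-\rho}\qquad\text{on }\Omega_R.
\end{equation}
Let $W$ be the largest of all entries. We split $\Omega_R$ at $W=A\log R$, where $A$ is a large constant chosen in the second part below.

\emph{The part $W\leq A\log R$.} Here the exponential in (\ref{Gbound}) is at most $R^C$, and $1+|w|\leq R^C(1+w_-)$ for every entry. Since the sample $c=(\beta,j)$ is not constant, $\max_l|w_{cl}|\gtrsim\alpha_j(1+|u_\beta|)$. Also $p_j(\alpha)\lesssim1/\alpha$ on $(0,\infty)$, by (\ref{side}). Distributing the exponent $N_\gamma+\rho$ among the samples of each block, we obtain
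\[
\Psi\leq R^C\prod_j\alpha_j^{-1}\prod_{c=(\beta,j)}(1+|u_\beta|)^{-n_c}\chi_c\big(\alpha_j(1+|u_\beta|)\big),\qquad
\chi_c(z)=\frac{z^{n_c}}{(1+z)^{n_c+\rho/J}} .
\]
We have $\chi_c\leq1$ and $\int_0^\infty\chi_c(z)\,dz/z<\infty$. Integrate each $\alpha_j$ using one factor $\chi_c$, and then each $u_\beta$ using $n_c\geq2$. This part contributes at most $R^C$.

\emph{The part $W>A\log R$.} We first locate all the parameters. The constants in this step do not depend on $A$, and we take $A$ large enough for each assertion to hold.

Let $W$ be attained in the sample $(\beta^*,j^*)$. This sample is not constant, so (\ref{fine}) gives $\alpha_{j^*}\leq CRe^{-W/2}$. In particular $2Y\alpha_{j^*}\leq1$, and $\alpha_{j^*}(u_{\beta^*}+y)\geq W-1\geq4\log R$ whenever $|y|\leq Y$. As $s\geq\alpha_{j^*}$, all entries of the sample $(\beta^*,1)$ are at least $W-1$. Applying (\ref{fine}) to that sample gives
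\[
s\leq CRe^{-W/2}\leq1 .
\]
Thus $|w_{cl}-t_jv_\beta|\leq Y$ in every sample $c=(\beta,j)$. In particular, $v_{\beta^*}\geq W-1-Y$ and $T\leq W+Y$.

For each $\beta\neq o$, choose $j\neq1$ with $\beta_j>0$, and call $\beta'=\beta-e_j+e_1$ the parent of $\beta$. This defines a tree with root $o$, in which $t^\beta=t_jt^{\beta'}$. The samples $(\beta,1)$ and $(\beta',j)$ both belong to block $\beta+e_1$. By (\ref{coarse}), $(v_\beta)_+=t_j(v_{\beta'})_++O(\log R)$. Following the tree to its root gives
\[
(v_\beta)_+=t^\beta T_++O(\log R).
\]
For $\beta=\beta^*$ this yields $T_+\geq W-C\log R>0$. We conclude that, for a constant $\eta$,
\begin{equation}\label{located}
T>0,\qquad s\leq R^Ce^{-T/2},\qquad|w_+-Tt^\gamma|\leq\eta\log R\quad\text{for every entry $w$ of block }\gamma .
\end{equation}
The last bound also holds for $\bar w_\gamma$, which lies between two entries. Insert it in (\ref{Gbound}). The blocks $\beta+e_1$ are distinct for distinct $\beta$, and block $\beta+e_1$ has an entry within $Y$ of $v_\beta$. Hence
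\begin{equation}\label{product}
\prod_\gamma G_\gamma(\bar w_\gamma)\leq R^C\exp\Big\{\frac T2\sum_\gamma b_\gamma t^\gamma\Big\}\prod_{\beta\neq o}\{1+(v_\beta)_-\}^{-2}.
\end{equation}

Now fix $s,t,T$ and integrate the variables $v_\beta$ with $\beta\neq o$, each one before its parent. Recall that $t^{\beta+e_1}=t^\beta$. There are two cases.
\begin{itemize}
\item If $Tt^\beta\leq(\eta+4)\log R$, then (\ref{located}) gives $v_\beta\leq C\log R$. The integral of $\{1+(v_\beta)_-\}^{-2}$ over this range is $1+C\log R$, which is at most $R^Ce^{-Tt^\beta/2}$.
\item If $Tt^\beta>(\eta+4)\log R$, the first entry $w'$ of the sample $(\beta',j)$ satisfies $w'\geq Tt^\beta-\eta\log R>4\log R$. Apply (\ref{fine}) to $w'$ and the first entry of $(\beta,1)$. This confines $v_\beta$ to an interval of length at most $R^Ce^{-Tt^\beta/2}$, whose center depends only on $s$, $t$ and $v_{\beta'}$.
\end{itemize}
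In both cases $v_\beta$ contributes at most $R^Ce^{-Tt^\beta/2}$. By (\ref{measure}) and (\ref{located}), the integral over $s$ contributes at most $R^Ce^{-T(\Lambda+1)/2}$. Together with (\ref{product}), this leaves $R^C\omega(t)e^{-TP(t)/2}$, to be integrated over $t$ and $T>0$. This part therefore contributes at most $R^CH$, which proves (\ref{goal}) and the criterion (\ref{criterion}).

The last sentence of the theorem follows because $P$ is continuous on the compact set $\cT$, and $\omega$ is bounded and almost everywhere positive. \qed

\subsection{Proof of Proposition \ref{proppairs}}\label{apppairs}

Write $h=h(\phi)$, and let $L_1,L_2$ be the likelihood factors of the two new samples.

i) Put $\ell=h\log\phi$, $\tau_1=\alpha'h$ and $\tau_2=\alpha''h$. In the notation of Proposition \ref{propL}, $m_i=\ell/\tau_i$. The factor is
\[
V(\phi)=\iiint L_1L_2\,du\,\frac{d\tau_1}{\tau_1}\frac{d\tau_2}{\tau_2}.
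\]
Proposition \ref{propL} i) implies $L_2\lesssim\tau_2^{n-3/2}e^{-\delta\tau_2}(1+|u-m_2|)^{-3/2}$. Dropping the last factor shows that $\int L_2\,d\tau_2/\tau_2\leq C$. If $\ell\neq0$, the substitution $d\tau_2/\tau_2=\tau_2|dm_2|/|\ell|$ bounds the same integral by $C/|\ell|$. Both bounds are uniform in $u$. Since $\iint L_1\,du\,d\tau_1/\tau_1\leq C$, we get $V(\phi)\lesssim(1+|\ell|)^{-1}$.

For the reverse bound, restrict to
\[
1\leq\frac1{\tau_1}\leq2,\qquad0\leq\frac1{\tau_2}-\frac1{\tau_1}\leq\frac1{1+|\ell|},\qquad-Y-2\leq u-m_1\leq-Y-1 .
\]
There $\tau_1,\tau_2\in[\frac13,1]$ and $|m_1-m_2|\leq1$. Proposition \ref{propL} ii) with $A=3$ gives $L_1L_2\gtrsim1$. The set has measure of order $(1+|\ell|)^{-1}$, which proves i).

ii) Put $h'=h(\phi')$, and call the factor $U(\phi)$. Integrating the two scales by Proposition \ref{propL} i), and then the common power, we find
\[
U(\phi)\lesssim\int_0^\infty\Big\{\frac{hh'}{(h+h')^2}\Big\}^{n-1}(\phi')^{-a}d\phi'
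\leq\int_0^\infty\min\{1,(\phi/\phi')^{(n-1)/2}\}\,(\phi')^{-a}d\phi'\lesssim\phi^{1-a}.
\]
The second inequality holds because $h(\phi)/\sqrt\phi$ is nondecreasing, and the third because $0<1-a<(n-1)/2$. For the reverse bound, restrict to $\phi\leq\phi'\leq2\phi$ and $1\leq\alpha'h\leq2$. Then $1\leq\alpha'h'\leq4$, and both integrals over the scales are bounded below by Proposition \ref{propL} ii). Hence $U(\phi)\gtrsim\phi^{1-a}$. \qed

\subsection{A hard family of quartic polynomials}

Testing nonnegativity of quartics is known to be $\forall\R$-complete \cite{bdj}. We need a version on the cube, with small coefficients and a nonzero minimum, so we include a proof. The repeated squaring is adapted from Schaefer and \v{S}tefankovi\v{c} \cite[Lemma 2.7]{ss}.

\begin{proposition}\label{propquartic}
Every problem in $\forall\R$ has a polynomial-time reduction that outputs an integer polynomial $Q$ of degree at most four in $\nu$ variables, with $\|Q\|\leq\nu$ and $\nu$ polynomially bounded, such that $\min_{[0,1]^\nu}Q>0$ on yes-instances and $\min_{[0,1]^\nu}Q<0$ on no-instances.
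\end{proposition}
\begin{proof}
By \cite[Theorem 7]{aam}, it is $\forall\R$-complete to decide that a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has no solution in $[\frac12,2]^{\nu_0}$. We may assume $\nu_0\geq2$. Write each variable as $(1+3\xi)/2$ with $\xi\in[0,1]$, multiply the equations by four, and add the squares of their residuals. The result is an integer polynomial $Q_0\geq0$ of degree at most four, with $\|Q_0\|$ at most linear in the number of equations. It has a zero in the cube exactly when the system is solvable.

By \cite[Theorem 1]{jpt}, applied to the cube with degree bound four, $\min Q_0$ is either zero or at least
\[
\big(2^{4-\nu_0/2}\,4^{\nu_0}\max\{\|Q_0\|,6\nu_0\}\big)^{-\nu_08^{\nu_0}}.
\]
We can therefore compute a polynomially bounded integer $m\geq1$ such that $\min Q_0$ is either zero or at least $2^{-2^m}$.

Take new variables $z_1,\dots,z_m\in[0,1]$, set $z_0=1$, and put
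\[
\varepsilon_k=4z_k-z_{k-1}^2,\qquad Z=\sum_{k=1}^m\varepsilon_k^2-z_m^4 .
\]
All $\varepsilon_k$ vanish at the point $z_k^*=4^{1-2^k}$, so $\min Z<0$. At any point of the cube, $|z_k-z_k^*|\leq\frac14|\varepsilon_k|+\frac12|z_{k-1}-z_{k-1}^*|$. By induction, $|z_m-z_m^*|\leq\frac12\max_k|\varepsilon_k|$. Thus
\[
z_m^4\leq z_m^2\leq2(z_m-z_m^*)^2+2(z_m^*)^2\leq\sum_k\varepsilon_k^2+2^{5-2^{m+2}},
\]
and $\min Z>-2^{-2^m}$. The polynomials $Q_0$ and $Z$ have disjoint variables. Hence $Q=Q_0+Z$ has a positive minimum if the system is unsolvable, and a negative minimum otherwise. Adding unused variables makes $\|Q\|\leq\nu$.
\end{proof}

\end{document}
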